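\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{\Large\bf Sharp Complexity Exponents for Deterministic Optimization of
Quadratic Systems Using Reduced Order Models with and without Sensitivities}
\author{Claude}
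\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an arbitrarily small loss in the exponent, how many
full order solves a deterministic algorithm based on Galerkin reduced order models
(ROMs) needs in the worst case to find an $\eps$-KKT point.
The problems have a quadratic objective, one quadratic equality constraint, a
compact and regular feasible set, and a coercive state equation with a small,
energy-conserving quadratic term. The data are bounded by fixed constants, and the
dimensions are arbitrary. The algorithm may keep all snapshots, and it may evaluate
the ROM and its state and adjoint residual norms free of charge.
If each solve provides the state, the adjoints, and all state sensitivities, as in
the sequential quadratic programming (SQP) method of Grundvig and Heinkenschloss,
then the optimal count is $\eps^{-4/3+o(1)}$. If it provides derivatives in only a
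fixed number of directions, then the optimal count is $\eps^{-5/3+o(1)}$.
The lower bounds rest on a polynomial on the unit sphere that forces the algorithm
to run a counter which erases its own past.
\end{abstract}

\section{Introduction}
We study how far the number of expensive simulations can be reduced by optimization
algorithms that work with reduced order models (ROMs). We consider
\begin{subequations}\label{eq:nlp}
\begin{align}
 \min\quad & f(u)=\widehat f(y(u);u),\\
 \text{s.t.}\quad & c(u)=\widehat c(y(u);u)=0,
\end{align}
\end{subequations}
where $u\in\real^n$ is a control and the state $y(u)\in\real^N$ solves a full order
model (FOM) $R(y;u)=0$.

Grundvig and Heinkenschloss \cite{GH} solve \eqref{eq:nlp} by an $\ell_1$-merit
function sequential quadratic programming (SQP) method that uses each model for as
long as an error bound permits. They prove first-order convergence, but give no
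bound on the number of FOM solves needed for a given accuracy. In their Boussinesq
control problem, $R$, $\widehat f$, and $\widehat c$ are quadratic, there is one
constraint, and six or seven FOM solves suffice. Their Galerkin basis contains
states, adjoints, and the $n$ state sensitivities. Its size therefore grows with $n$,
and they suggest looking for other constructions. This raises two questions. How
few solves can any algorithm with this basis guarantee? What is lost if the number
of basis vectors per solve must not depend on $n$?

We answer both questions for deterministic algorithms and a class of
well-conditioned quadratic systems of arbitrary dimension that idealizes this
example. The optimal worst-case number of solves needed to find an $\eps$-KKT point is
\[
 \eps^{-4/3+o(1)}\ \text{ with all state sensitivities},\qquad
 \eps^{-5/3+o(1)}\ \text{ with a fixed number of directions}.
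\]
Thus the sensitivities are worth a factor $\eps^{-1/3+o(1)}$. Our main contribution
is the pair of lower bounds. They hold even if all snapshots are kept, all reduced
problems are solved globally, and the state and adjoint residual norms are known at
every control. They concern the class, not the Boussinesq equations themselves.

Error bounds are used to manage ROMs in \cite{YM,QGVW,Keil}. Sensitivities are
included in the basis in \cite{ZF}, and their cost is discussed in \cite{Ban}.
Lower bounds for stationary points are known for algorithms that evaluate
derivatives of a function on $\real^n$ with bounded initial optimality gap. Carmon,
Duchi, Hinder, and Sidford prove the bound $\eps^{-(p+1)/p}$ when the $p$th
derivative is Lipschitz \cite{CDHS1}, and the bound $\eps^{-8/5}$ for deterministic
gradient methods under any finite order of smoothness \cite{CDHS2}. Zhou
\cite{Zhou} improves the latter to $\eps^{-5/3}$, which matches \cite{guilty} up to
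a logarithm. See \cite{Zhang} for randomized methods and \cite{barrier} for a lower
bound in which the difficulty lies in an unknown feasible set.

These results do not apply here, for two reasons. First, a ROM is not local
information. With sensitivities it covers all control directions, and its residual
norms carry information about controls that have never been visited. Second, the
usual hard functions switch on one coordinate after another and leave it on. At
gradient size $\eps=h^3$, a quartic chain of this kind moves a distance of order $h$
per coordinate, so only $h^{-2}=\eps^{-2/3}$ coordinates fit into a unit ball. Our
feasible set has bounded diameter, and our functions are analytic, which rules out
cutoff functions. We construct a polynomial that switches finished coordinates off
again without creating additional approximate stationary points. To our knowledge,
the resulting bounds for polynomials on the unit sphere are new even for methods that
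use only gradients, or gradients and Hessians.

Several ingredients are borrowed. The resisting oracle goes back to \cite{NY}, and we
use it as in \cite{CDHS1}. The scalar potential $\xi^4/4-\xi^3/3$ is a limit of the
one in \cite{CDHS2}. Placing ill-conditioned quadratic blocks between nonconvex
gates follows \cite{Zhou,Zhang}. The recursive erasure is reminiscent of \cite{Bennett}.
The upper bounds combine Fletcher's penalty function \cite{Fletcher} with ideas
from \cite{guilty,Nesterov} and are included to show that the exponents are sharp.

Section~\ref{sec:setting} defines the problems and the information available to an
algorithm, and states the results. Section~\ref{sec:poly} constructs the hard
polynomial. In Section~\ref{sec:lower} we embed it in a quadratic FOM and prove the
lower bounds. Section~\ref{sec:upper} proves the upper bounds.

\section{Optimization with Reduced Order Model Information}\label{sec:setting}
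All norms are Euclidean norms or the operator norms induced by them.

\subsection{Problem Class}
The controls satisfy $\|u\|\le3$, the constraint is scalar, and the FOM is
\[
 R(y;u)=Ay+Q(y,y)-Bu-b=0
\]
with a bilinear map $Q$. We fix $\sigma\in(0,1/4]$.

\begin{assumptions}\label{ass}
\begin{enumerate}[i)]
\item For all $y$, $y^TAy\ge\|y\|^2$ and $y^TQ(y,y)=0$. Moreover, $\|A\|\le3$,
 $\|B\|\le1$, $\|b\|\le1$, and $\|Q\|\le1/20$.
\item The functions $\widehat f$ and $\widehat c$ are quadratic polynomials in
 $(y,u)$. Their Hessians, and their gradients at the origin, have norm at most one.
\item If $\|u\|\le3$ and $|c(u)|\le\sigma$, then $\|u\|\le2$ and
 $\|\nabla c(u)\|\ge\sigma$. A feasible point $u_0$ is given.
\end{enumerate}
\end{assumptions}

By (i), every solution of the FOM satisfies $\|y\|\le4$, and a solution exists by
Brouwer's theorem. On this ball the symmetric part of $R_y$ is at least $0.6I$, so
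the solution is unique. Differentiating the FOM shows that the derivatives of $y$,
$f$, and $c$ of each fixed positive order are bounded independently of $n$ and $N$.
The same statements hold for every Galerkin ROM.

We call $u$ an \emph{$\eps$-KKT point} if $\|u\|\le3$,
\[
 |c(u)|\le\eps,\qquad\mbox{and}\qquad
 \min_{\lambda\in\real}\|\nabla f(u)-\lambda\nabla c(u)\|\le\eps .
\]

\subsection{ROM Construction}
The adjoints $p^f(u)$ and $p^c(u)$ solve $R_y^Tp^f=\nabla_y\widehat f$ and
$R_y^Tp^c=\nabla_y\widehat c$ at $(y(u);u)$. We distinguish two types of solves.
\begin{itemize}
\item A solve of \emph{type $1$} receives a control $u$ and a direction $d$. It
 returns $y(u)$, $p^f(u)$, $p^c(u)$, and their derivatives in the direction $d$.
\item A solve of \emph{type $2$} receives a control $u$. It returns $y(u)$,
 $p^f(u)$, $p^c(u)$, and the $n$ columns of $y'(u)$.
\end{itemize}
Let $\cV_k\subset\real^N$ be the span of the vectors returned by the first $k$
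solves. Besides these vectors, the algorithm is given the functions
\begin{equation}\label{eq:info}
 \widehat f(y;u),\quad \widehat c(y;u),\quad p^TR(y;u),\quad \|R(y;u)\|,\quad
 \big\|R_y(y;u)^Tp-\nabla_y(\alpha\widehat f+\alpha'\widehat c)(y;u)\big\|
\end{equation}
for \emph{all} $y,p\in\cV_k$, $u\in\real^n$, and $\alpha,\alpha'\in\real$. The first
three determine every projection-based ROM with trial and test spaces in $\cV_k$.
The last two are its residual norms.

A \emph{deterministic algorithm of type $\nu$} knows $n,N,\sigma,\eps,u_0$ and uses
solves of type $\nu$. Each request and the final output are arbitrary functions of
the information received so far. Arithmetic is exact, and only solves are counted.
For example, Algorithm~4 of \cite{GH}, with a basis of states, adjoints, and
sensitivities and with error functions computed from \eqref{eq:info}, is of type~2.

A solve at $u$ determines $f(u)$ and $\nabla f(u)=\nabla_u\widehat f+B^Tp^f$. A solve
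of type~1 also determines $\nabla^2f(u)d$, by differentiating this identity. A solve of
type~2 determines
\[
 \nabla^2f(u)=\begin{bmatrix}y'(u)\\ I\end{bmatrix}^T
 \nabla^2_{(y,u)}\big(\widehat f-(p^f)^TR\big)
 \begin{bmatrix}y'(u)\\ I\end{bmatrix}.
\]
The same holds for $c$. Hence gradient methods are of type~1 and Newton-type methods
are of type~2.

\subsection{Results}
Let $\mathcal{K}_\nu(\eps)$ be the least $k$ such that some deterministic algorithm of
type $\nu$ finds an $\eps$-KKT point with at most $k$ solves for every problem, of any
dimensions, that satisfies Assumptions~\ref{ass}.

\begin{theorem}\label{thm:lower}
For every $\delta>0$ and all sufficiently small $\eps>0$,
\[
 \mathcal{K}_1(\eps)\ge\eps^{-5/3+\delta}\qquad\mbox{and}\qquad
 \mathcal{K}_2(\eps)\ge\eps^{-4/3+\delta}.
\]
The bounds already hold for problems in which the feasible set is the unit sphere,
$\widehat f$ and $\widehat c$ are convex, and, for fixed $\delta$, the dimensions are
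bounded by a polynomial in $1/\eps$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\sigma$, such that for $\eps\in(0,1/2]$,
\[
 \mathcal{K}_1(\eps)\le C\eps^{-5/3}\log^2(1/\eps)\qquad\mbox{and}\qquad
 \mathcal{K}_2(\eps)\le C\eps^{-4/3}\log(1/\eps).
\]
\end{theorem}

A solve with $m$ adaptively chosen directions can be simulated by $m$ solves of
type~1. An algorithm that uses such solves therefore needs at least
$\eps^{-5/3+\delta}/m$ of them.

\section{A Hard Polynomial on the Sphere}\label{sec:poly}
The following structure will allow us to hide the variables of a polynomial from a
ROM.

\begin{definition}\label{def:chain}
Let $\nu\in\{1,2\}$ and $J\in\mathbb N$. A polynomial in $X_0,\dots,X_T$ is a
\emph{$(\nu,J)$-chain} if it is a finite sum of terms $\pi_e\sfa_e\sfb_e$, with
$\pi_e\in\real$ and monic monomials $\sfa_e,\sfb_e$, such that the following hold.
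\begin{enumerate}[i)]
\item Each term has degree at most $J$ and $|\pi_e|\le J$. No monomial occurs more
 than $J$ times in the list of all factors $\sfa_e,\sfb_e$.
\item Let $j(e)$ be the largest index of a variable in the term $e$, with $j(e)=0$ for
 a constant. If $j(e)\ge2$, then the total degree in $(X_{j(e)-1},X_{j(e)})$ is at
 least $1$ for $\sfa_e$ and at least $\nu$ for $\sfb_e$.
\end{enumerate}
\end{definition}

\subsection{Basic Construction}
We arrange the variables like the digits of a counter in base $K$. Each variable is
pushed by its predecessor and switches on if its group is enabled. A group is enabled
by its parent variable, and it is disabled when a later sibling of the parent switches
on. The weights grow toward the root, so that a variable can pay for erasing the
groups below it.

Fix an integer $K\ge3$ and set
\[
 \Omega=5000K,\qquad \eta=10^{-4},\qquad \vartheta=(12K)^{-3/2}.
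\]
Choose a polynomial $\chi$ with $\chi(0)=0$ and
\begin{equation}\label{eq:chi}
 0\le\chi'\le10\ \text{ on }[0,16],\qquad \chi'\le\vartheta\ \text{ on }[0,0.13],
 \qquad \chi(0.24)\ge1-\vartheta,\qquad \chi(16)\le1 .
\end{equation}
Since $10(0.24-0.13)>1$, some $C^1$ function satisfies these inequalities strictly,
and $\chi$ is obtained by approximating its derivative. Let $M\ge\Omega$ be an
integer, and let $L$ be the largest integer with $\Omega^L\le M^3$. Constants denoted
by $C$ in this section do not depend on $M$.

\paragraph{Variables.}
The variables are divided into \emph{groups}, which form a tree with one root at
depth $0$. A group at depth $\ell<L$ consists of $K$ ordered \emph{coarse} variables,
and each of them has one child group at depth $\ell+1$. A group at depth $L$
consists of $M$ ordered \emph{fine} variables. The \emph{list} of a group consists of
its variables in order, with each coarse variable followed immediately by the list of
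its child group. Let $x_1,\dots,x_{T_2}$ be the list of the root. Then
$K^LM\le T_2\le CM^4$.

Each variable has a scale $s_t$ and a weight $w_t$. For a coarse variable at depth
$\ell$, set $s_t=1$ and $w_t=\Omega^{L-\ell}$. For the $j$th variable of a fine group,
set $s_t=w_t=\max\{1/M,2^{j-M}\}$. The last variable of a fine group has scale one.
Consequently,
\begin{equation}\label{eq:scales}
 1/M\le s_t\le\min\{1,w_t\},\qquad s_{t+1}\le2s_t,\qquad
 \sum_{t\in\cG}s_t\le3\ \text{ for each fine group }\cG .
\end{equation}
We write $\xi_t=x_t/s_t$ and $\xi_0=1$.

\paragraph{Gates.}
The root has the gate $\beta_\cG=1$. If a group has the coarse variables
$t_1<\dots<t_K$, then the child group $\cG_i$ of $t_i$ has the gate
\[
 \beta_{\cG_i}=\chi(\xi_{t_i}^4)\prod_{j>i}\big(1-\chi(\xi_{t_j}^4)\big).
\]
We write $\beta_t=\beta_\cG$ for $t\in\cG$. If all $|\xi_{t_j}|\le2$, then the gates lie
in $[0,1]$, and \eqref{eq:chi} and telescoping give
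\begin{equation}\label{eq:gates}
 \sum_{i=1}^K\beta_{\cG_i}\le1,\qquad
 \sum_{i=1}^K\Big|\frac{\partial\beta_{\cG_i}}{\partial\xi_{t_j}}\Big|
 \le 2\chi'(\xi_{t_j}^4)\cdot4|\xi_{t_j}|^3\le80|\xi_{t_j}|^3 .
\end{equation}

\paragraph{Energies.}
Define potentials and forces by
\[
 U_t=\tfrac14\xi_t^4-\tfrac13\beta_t\xi_t^3+\Gamma_t(\xi_t),\qquad
 F_t=\eta\beta_t\xi_{t-1}^2 .
\]
Here $\Gamma_t=0$ for fine variables. For coarse variables, $\Gamma_t(0)=0$ and
$\Gamma_t'(\xi)=\xi^3(\xi^4/8)^{D_0}$, where the integer $D_0\ge2$ depends only on $K$
and $\chi$ and is chosen in the proof of Lemma~\ref{lem:node}. Set
\begin{align*}
 E_2(x)&=\sum_t\big(w_tU_t-F_tx_t\big),\\
 E_1(x,z)&=\sum_t\Big(w_tU_t-\sqrt M\,F_tz_{t,1}+\frac{F_t^2}{2M}
   +\frac{M^3}2\sum_{i=1}^M(z_{t,i}-z_{t,i+1})^2\Big).
\end{align*}
In $E_1$, the force $F_t$ reaches $x_t$ through a spring with $M$ new variables
$z_t=(z_{t,1},\dots,z_{t,M})$, and $z_{t,M+1}$ stands for $x_t/\sqrt M$. We list $z_t$
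immediately before $x_t$, which gives $T_1=(M+1)T_2$ variables. In both cases,
$X=(X_1,\dots,X_{T_\nu})$ denotes the ordered vector of all variables of $E_\nu$.

\begin{lemma}\label{lem:chain}
The polynomial $M^{-3}E_\nu$ is a $(\nu,J)$-chain with $J$ independent of $M$.
\end{lemma}
\begin{proof}
Expand each summand into monomials. The degrees are bounded. The coefficients are
$O(M^3)$, because $w_t/s_t^4\le M^3$ and $s_t\ge1/M$. For a product of two different
spring neighbors, take the two variables as the factors. In every other term, let
$\sfa_e$ be the product of the variables with exponent at least two, each taken once,
and let $\sfb_e$ be the remaining factor.

The last variable of a term from $U_t$ or $F_t^2$ has exponent at least three. In a
term from $F_tx_t$ or $F_tz_{t,1}$ with $t\ge2$, the last variable either comes from the
gate and has exponent at least four, or it occurs linearly and its predecessor
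$x_{t-1}$ has exponent at least two. These terms satisfy
Definition~\ref{def:chain}~(ii) with $\nu=2$. The spring terms satisfy it with $\nu=1$.

Both factors of a term from $U_t$ contain $x_t$. For $t\ge2$, both factors of a term
involving $F_t$ contain $x_{t-1}$. There are boundedly many such terms for each $t$,
and each variable occurs in boundedly many spring terms. Since a factor has boundedly
many variables, it occurs boundedly often.
\end{proof}

\subsection{Approximate Stationary Points}
Throughout this subsection, $X$ and $\mu\ge0$ satisfy
\begin{equation}\label{eq:approx}
 \|\nabla E_\nu(X)+\mu X\|\le\eta^2/2 .
\end{equation}
The multiplier $\mu$ will come from the sphere. We write
$\partial_t=\partial/\partial x_t$ and first eliminate the springs.

\begin{lemma}\label{lem:spring}
There are $\bar\mu\in[\mu,2\mu]$, $\tau\in[0,1]$ with $\tau\ge1-\mu$,
$\kappa\in[0,1/M]$, a vector $\gamma$ with $\|\gamma\|\le\eta^2$, and numbers
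$\widetilde x_t=\tau x_t-\kappa F_t+r_t$ with $|r_t|\le1/M$, such that for all $t$,
\begin{equation}\label{eq:reduced}
 \sum_i\big(w_i\,\partial_tU_i-\widetilde x_i\,\partial_tF_i\big)+\bar\mu x_t
 =\tau F_t+\gamma_t .
\end{equation}
If $\nu=1$, then also $\|z\|\le\|x\|+\|F\|/M+1$.
\end{lemma}
\begin{proof}
Let $g=\nabla E_\nu(X)+\mu X$. For $\nu=2$, take $\bar\mu=\mu$, $\tau=1$,
$\kappa=r_t=0$, and $\gamma=g$.

Let $\nu=1$. Let $\Lambda\in\real^{M\times M}$ be $M^3$ times the tridiagonal matrix
with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$, and set
$G=(\Lambda+\mu I)^{-1}$. We have $(\Lambda^{-1})_{ij}=M^{-3}(M+1-\max\{i,j\})$. The
inverse M-matrix $G$ is entrywise nonnegative, and $\Lambda^{-1}-G=\mu\Lambda^{-1}G$.
With $\Lambda\one\ge0$, where $\one=(1,\dots,1)^T$, this gives
\[
 0\le G_{ij}\le M^{-2},\qquad \mu G\one\le\one,\qquad 0\preceq\mu G\preceq I .
\]
Let $\bar\one=\one/\sqrt M$, let $e_1$ be the first unit vector, and let $g_t$ and
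$g^z_t$ be the components of $g$ for $x_t$ and $z_t$. The equations for $z_t$ are
$\Lambda(z_t-x_t\bar\one)+\mu z_t=\sqrt MF_te_1+g_t^z$. Hence
\begin{equation}\label{eq:z}
 z_t=x_t(I-\mu G)\bar\one+\sqrt MF_t\,Ge_1+Gg^z_t ,
\end{equation}
which implies the bound on $\|z\|$. Put $\widetilde x_t=\sqrt Mz_{t,1}-F_t/M$. By
\eqref{eq:z}, it has the stated form with $\tau=1-\mu(G\one)_1$, $\kappa=1/M-MG_{11}$,
and $r_t=\sqrt M(Gg_t^z)_1$.

The spring energy does not change if $(x_t,z_t)$ moves in the direction
$(1,\bar\one)$. Differentiating in this direction gives
\[
 \sum_i\big(w_i\,\partial_tU_i-\widetilde x_i\,\partial_tF_i\big)
 -F_t+\mu x_t+\mu\bar\one^Tz_t=g_t+\bar\one^Tg_t^z .
\]
Inserting \eqref{eq:z} yields \eqref{eq:reduced} with
$\bar\mu=2\mu-\mu^2\bar\one^TG\bar\one$ and
$\gamma_t=g_t+\bar\one^T(I-\mu G)g_t^z$. Finally, $\|\gamma\|\le\sqrt2\|g\|$.
\end{proof}

The next lemma shows that the gates only perturb the quartic coefficient of each
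potential. Let $\rho_t=s_t/w_t\in(0,1]$. Quantities with index $T_2+1$ are zero.

\begin{lemma}\label{lem:node}
If $D_0$ is sufficiently large, then for all $t$ we have $|\xi_t|\le2$,
$\beta_t\in[0,1]$, and
\begin{equation}\label{eq:node}
 \alpha_t\xi_t^3-\beta_t\xi_t^2+\rho_t\bar\mu x_t
 =\rho_t\big(\tau\eta\beta_t\xi_{t-1}^2+\zeta_t\beta_{t+1}\xi_t+\gamma_t\big),
\end{equation}
where $|\zeta_t|\le16\eta$, $\alpha_t\ge0.9$, and $\alpha_t\le1.1$ if $|\xi_t|\le1$.
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:reduced} by $\rho_t$ gives
\begin{equation}\label{eq:raw}
 \xi_t^3+\Gamma_t'(\xi_t)+\rho_t\bar\mu x_t=\beta_t\xi_t^2+Z_t
 +\rho_t\big(\tau F_t+2\eta\beta_{t+1}\xi_t\widetilde x_{t+1}/s_t+\gamma_t\big).
\end{equation}
Here $Z_t=0$ if $t$ is fine, and otherwise
\[
 Z_t=\frac1{w_t}\sum_i\big(\tfrac13w_i\xi_i^3+\eta\,\widetilde x_i\xi_{i-1}^2\big)
 \partial_t\beta_i .
\]
Only the $K$ children of the group of $t$ contribute to this sum, and each of them has
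total weight at most $Kw_t/\Omega$. Moreover,
$|\widetilde x_i|\le s_i(|\xi_i|+|F_i|+1)$.

Let $m=\max\{2,\max_{t\text{ coarse}}|\xi_t|\}$, $m'=\max_{t\text{ fine}}|\xi_t|$, and
$\bar\beta=\max_t|\beta_t|\ge1$. Suppose that $m'\ge m$. Take a fine $t$ with
$|\xi_t|=m'$ and multiply \eqref{eq:raw} by the sign of $\xi_t$. The part
$-\kappa F_{t+1}$ of $\widetilde x_{t+1}$ then makes a nonpositive contribution to the
right-hand side, and $|\tau x_{t+1}+r_{t+1}|/s_t\le3m'$ by \eqref{eq:scales}. Thus
$m'^3\le(1+7\eta)\bar\beta m'^2+1$, and so $m'<2\bar\beta$. In every case,
\begin{equation}\label{eq:fine}
 m'\le\max\{m,2\bar\beta\}.
\end{equation}

The gates and their derivatives are bounded by a fixed polynomial in $m$. By
\eqref{eq:fine}, the right-hand side of \eqref{eq:raw} for a coarse $t$ is therefore at
most $C_1m^{D_1}$ in absolute value, where $C_1$ and $D_1$ depend only on $K$ and
$\chi$. If a coarse variable has $|\xi_t|=m\ge2$, then $m^4/8\ge m$, and the left-hand
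side is at least $m^{D_0}$ in absolute value. We choose $D_0$ such that
$m^{D_0}>C_1m^{D_1}$ for all $m\ge2$. Then all coarse variables satisfy $|\xi_t|<2$.
Hence $\beta_t\in[0,1]$, and $m'\le2$ by \eqref{eq:fine}.

Now $|\widetilde x_i|\le4s_i\le4w_i$. By \eqref{eq:gates},
$|Z_t|\le3(K/\Omega)\,80|\xi_t|^3=0.048|\xi_t|^3$. The factor $(\xi^4/8)^{D_0}$ in
$\Gamma_t'$ is nonnegative, and it is at most $1/64$ for $|\xi|\le1$. This gives
\eqref{eq:node} with $\zeta_t=2\eta\,\widetilde x_{t+1}/s_t$.
\end{proof}

A large multiplier could stop the counter early. The second part of the following
lemma will rule this out, because on the sphere a large multiplier requires a large
norm.

\begin{lemma}\label{lem:counter}
If $\mu\le\eta$, then $X_{T_\nu}\ne0$. If $\mu>\eta$, then $\|X\|^2\le CL$.
\end{lemma}
\begin{proof}
Let $\mu\le\eta$, so that $\bar\mu\le2\eta$ and $\tau\ge1/2$. Call $t$ \emph{on} if
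$\xi_t\ge0.7$. Suppose that $\beta_t\ge0.9$ and that $t$ is not on. Then
$\alpha_t\xi_t^3-\beta_t\xi_t^2\le-\rho_t\xi_t^2/8$, and \eqref{eq:node} gives
\[
 \xi_t^2/8+0.45\,\eta\,\xi_{t-1}^2\le18\eta|\xi_t|+\eta^2\le\xi_t^2/16+1297\eta^2 .
\]
Since $\eta=10^{-4}$, we have shown that
\begin{equation}\label{eq:switch}
 \beta_t\ge0.9\ \text{ and $t$ is not on}\quad\Longrightarrow\quad
 |\xi_t|\le0.6\ \text{ and $t-1$ is not on}.
\end{equation}

We claim that if $\beta_\cG\ge0.9$ and the predecessor of the list of $\cG$ is on, then
the last entry of this list is on. For a fine group this follows from
\eqref{eq:switch}. We continue by induction toward the root. Let $\cG$ have the coarse
variables $t_1<\dots<t_K$. By \eqref{eq:switch}, $t_1$ is on. Let $t_i$ be the last of
these variables that is on. Then $|\xi_{t_j}|\le0.6$ for $j>i$, and \eqref{eq:chi} gives
$\beta_{\cG_i}\ge(1-\vartheta)^K\ge0.9$. By induction, the last entry of the list of
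$\cG_i$ is on. If $i<K$, this entry is $t_{i+1}-1$, which contradicts
\eqref{eq:switch}. Hence $i=K$, and the claim follows. Applied to the root, with
$\xi_0=1$, it gives $X_{T_\nu}=x_{T_2}\ne0$.

Now let $\mu>\eta$. Call a group \emph{live} if $\beta_\cG>1/2$. If $t$ belongs to a group
that is not live, then \eqref{eq:node} gives $0.9|\xi_t|^3-0.5\xi_t^2\le37\eta$, and so
$|\xi_t|\le0.6$. If this $t$ is coarse, then its child group $\cG$ satisfies
\begin{equation}\label{eq:dead}
 \beta_\cG\le\vartheta x_t^4,\qquad\mbox{hence}\qquad
 \beta_\cG^{2/3}\le\vartheta^{2/3}x_t^2 ,
\end{equation}
and $\cG$ is not live. By \eqref{eq:gates}, a live group has at most one live child.
There is therefore at most one live group at each depth, and at most $KL$ groups are
children of live groups. With \eqref{eq:dead},
\[
 \Sigma:=\sum_\cG\beta_\cG^{2/3}\le1+KL+\frac{\|x\|^2}{12K}.
\]

Next, multiply \eqref{eq:node} by the sign of $\xi_t$. Either
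$\mu|x_t|\le|\gamma_t|$, or $|\xi_t|^3\le5(\beta_t+\beta_{t+1})$. In both cases,
\[
 x_t^2\le\gamma_t^2/\eta^2+3s_t^2\big(\beta_t^{2/3}+\beta_{t+1}^{2/3}\big).
\]
For each group, the squared scales of its variables sum to at most $K$, and so do those
of their predecessors. Summation gives
\[
 \|x\|^2\le1+6K\Sigma\le1+6K(1+KL)+\tfrac12\|x\|^2 .
\]
Thus $\|x\|^2\le CL$. Finally, $|F_t|/M\le|x_{t-1}|$ for $t\ge2$, so
Lemma~\ref{lem:spring} gives $\|z\|\le2\|x\|+2$ if $\nu=1$.
\end{proof}

\subsection{Restriction to the Sphere}

\begin{theorem}\label{thm:sphere}
Let $\nu\in\{1,2\}$ and $\delta\in(0,1)$. There are $J$ and $C$ such that for all
sufficiently large $M$ there is a $(\nu,J)$-chain $\Pi(X_0,\dots,X_T)$ with
$M^{6-\nu-\delta}/C\le T\le CM^5$ and the following property. If
$v_0,\dots,v_T\in\real^n$ are orthonormal, then the tangential gradient of
\[
 u\mapsto\Pi(v_0^Tu,\dots,v_T^Tu)
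\]
on the unit sphere has norm at least $M^{-3-\delta}/C$ at every unit vector
$u\perp v_T$.
\end{theorem}
\begin{proof}
Choose $K$ such that $K\ge\Omega^{1-\delta/3}$. Then $K^L\ge M^{3-\delta}/\Omega$, and
$T=T_\nu$ satisfies the stated bounds. Let $D$ be a bound on the degree of $E_\nu$ that
is independent of $M$, and fix an integer $q$ with $2q\delta/D\ge5$. Set
\[
 r=M^{-\delta/D},\qquad P(X)=r^{D+1}M^{-3}E_\nu(X/r),\qquad
 \phi(\omega)=\int_0^\omega(1-s^2)^q\,ds,
\]
and
\[
 \Pi=\phi(X_0)\big(1-P(X_1,\dots,X_T)\big).
\]
The coefficients of $P$ are $O(r)$. If the powers of $X_0$ are put into the factors
$\sfb_e$, then Lemma~\ref{lem:chain} shows that $\Pi$ is a $(\nu,J)$-chain with $J$
independent of $M$.

The squared moduli of all monic monomials of degree $j$ sum to at most $\|X\|^{2j}$.
Definition~\ref{def:chain}~(i) and the Cauchy--Schwarz inequality therefore give
$|P|\le Cr$ on the complex ball of radius two. By Cauchy's estimate,
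$\|\nabla P\|\le Cr$ on the unit ball.

Let $u\perp v_T$ be a unit vector at which the tangential gradient has norm $\eps'$.
Write $u=\omega v_0+\bar u$ with $\bar u\perp v_0$, and let $V=[v_1,\dots,v_T]$. We have
$\phi'(\omega)=\|\bar u\|^{2q}$. The linear map that sends $g=g_0v_0+\bar g$ to
$g_0\bar u-\omega\bar g$ has norm at most one and annihilates $u$. Applying it to the
gradient gives
\begin{equation}\label{eq:tangent}
 \big\|\,\omega\phi(\omega)\,V\nabla P+\|\bar u\|^{2q}(1-P)\,\bar u\,\big\|\le\eps',
\end{equation}
where $P$ and $\nabla P$ are evaluated at $V^T\bar u$. If $\|\bar u\|\ge1/2$, the
left-hand side is at least $2^{-2q-2}-Cr$, and the assertion holds for large $M$.

Let $\|\bar u\|<1/2$. Since $\phi$ is odd and increasing on $[-1,1]$,
$\omega\phi(\omega)\ge\phi_0:=\phi(1/2)/2>0$. Suppose that
$\eps'\le\phi_0\eta^2M^{-3-\delta}/2$. With $X=V^T\bar u/r$, inequality
\eqref{eq:tangent} implies
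\[
 \big\|V\nabla E_\nu(X)+\mu\,\bar u/r\big\|\le\frac{\eta^2}2,\qquad
 \mu=\frac{rM^{3+\delta}\|\bar u\|^{2q}(1-P)}{\omega\phi(\omega)}\ge0 .
\]
Multiplication by $V^T$ gives \eqref{eq:approx}. Since $X_T=0$,
Lemma~\ref{lem:counter} shows that $\mu>\eta$ and $\|X\|^2\le CL$. The component of
$\bar u/r$ orthogonal to the range of $V$ has norm at most $\eta^2/(2\mu)\le1$. Hence
$\|\bar u\|^2\le Cr^2\log M$, and
\[
 \mu\le CM^{3+\delta}r^{2q}(\log M)^q\le CM^{-1}(\log M)^q .
\]
For large $M$ this contradicts $\mu>\eta$.
\end{proof}

\section{Lower Bounds with Reduced Order Model Information}\label{sec:lower}
Let $\Pi=\sum_e\pi_e\sfa_e\sfb_e$ be given by Theorem~\ref{thm:sphere}, and let
$n=2T+2$. We construct a problem that depends on orthonormal vectors
$v_0,\dots,v_T\in\real^n$. These vectors will be chosen while the algorithm runs.

\subsection{FOM Construction}
Let $\cF$ be the direct sum of $J$ copies of $\bigoplus_{j=0}^J(\real^n)^{\otimes j}$.
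For $v\in\real^n$, let $\mathsf S(v)$ act in each copy by $\theta\mapsto v\otimes\theta$
on tensors of degree less than $J$, and by zero on degree $J$. Then
$\mathsf C(v)=(\mathsf S(v)^T-\mathsf S(v))/40$ is skew-symmetric, like a convection
operator, and $\|\mathsf C(v)\|\le\|v\|/20$. Let $b_2\in\cF$ be the unit vector that
equals the scalar $J^{-1/2}$ in each copy. The FOM for
$y=(y_1,y_2,y_3,y_4)\in\real^n\oplus\cF\oplus\cF\oplus\cF$ is
\begin{equation}\label{eq:fom}
 y_1-u=0,\qquad 2y_2+\mathsf C(y_1)y_2-b_2=0,\qquad 2y_3-y_2=0,\qquad y_4=0 .
\end{equation}
It satisfies Assumption~\ref{ass}~(i) and does not depend on the $v_j$. In each copy,
\begin{equation}\label{eq:state}
 y_3(u)=\tfrac12y_2(u)=\sum_{j=0}^J\omega_j(\|u\|^2)\,u^{\otimes j},
\end{equation}
where $\omega_{J+1}=0$, $\omega_{j-1}=80\omega_j+\|u\|^2\omega_{j+1}$ for $1\le j\le J$,
and $80\omega_0+\|u\|^2\omega_1=20J^{-1/2}$. In particular,
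$\omega_0,\dots,\omega_J$ are smooth and positive.

Represent the monomial $X_{j_1}\cdots X_{j_i}$, $j_1\le\dots\le j_i$, by the tensor
$v_{j_1}\otimes\dots\otimes v_{j_i}$, and place repeated occurrences of a monomial in
different copies. This turns the factors $\sfa_e,\sfb_e$ into an orthonormal system
$\{a_e,b_e\}$ in $\cF$. Define
\[
 \mathsf T=\sum_e\tau_e(a_eb_e^T+b_ea_e^T),\qquad
 \tau_e=\frac{\kappa_0\,\pi_e}{2\,\omega_{\deg\sfa_e}(1)\,\omega_{\deg\sfb_e}(1)},
\]
where $\kappa_0>0$ depends only on $J$ and is so small that $|\tau_e|\le1$. For
$\|u\|=1$ we have $y_3(u)^T\mathsf Ty_3(u)=\kappa_0\Pi(v_0^Tu,\dots,v_T^Tu)$.

If this quadratic form were the objective, the adjoint residual norm would reveal
$\|\mathsf Ty_3\|$. To prevent this we use the dilation of Halmos \cite{Halmos},
\[
 \Theta=\begin{bmatrix}\mathsf T&\mathsf W\\ \mathsf W&-\mathsf T\end{bmatrix},\qquad
 \mathsf W=(I-\mathsf T^2)^{1/2}
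 =I-\sum_e\big(1-\sqrt{1-\tau_e^2}\,\big)(a_ea_e^T+b_eb_e^T).
\]
The matrix $\Theta$ is symmetric, and $\Theta^2=I$. With $Y=(y_3,y_4)$, set
\[
 \widehat f(y;u)=\tfrac16Y^T(2I+\Theta)Y+\tfrac12\|u\|^2,\qquad
 \widehat c(y;u)=\tfrac12(\|y_1\|^2-1),\qquad u_0=v_0 .
\]
Both functions are convex, Assumptions~\ref{ass}~(ii) and (iii) hold, and the feasible
set is the unit sphere. On the sphere $\|Y(u)\|$ is constant, so that
\begin{equation}\label{eq:fsphere}
 f(u)=\text{const}+\tfrac16\kappa_0\,\Pi(v_0^Tu,\dots,v_T^Tu).
\end{equation}

\subsection{Resisting Oracle}
For a subspace $\cU\subset\real^n$, let $\cF_i(\cU)\subset\cF$ be the span of the
elementary tensors, in any copy, that have at most $i$ factors outside $\cU$. An
elementary tensor with more than $i$ factors in $\cU^\perp$ is orthogonal to
$\cF_i(\cU)$.

\begin{lemma}\label{lem:resist}
Suppose that a deterministic algorithm of type $\nu$ uses at most $(T-2)/2$ solves.
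Then $v_0,\dots,v_T$ can be chosen such that its output is orthogonal to $v_T$.
\end{lemma}
\begin{proof}
Fix $v_0$ and $v_1$. Let $\cU_k$ be the span of the controls and directions in the
first $k$ requests. After the $k$th request we choose $v_{2k}$ and $v_{2k+1}$, and we
require that $v_j\perp\cU_k$ for all $j\ge2k$. We show that the $k$th answer does not
depend on the vectors $v_j$ with $j\ge2k+2$. Let
$\cU_k^+=\cU_k+\operatorname{span}\{v_0,\dots,v_{2k}\}$.

Consider first the returned vectors. The states and their derivatives do not depend on
the $v_j$, and neither does $p^c=(u,0,0,0)$. For $u\in\cU_k$, we have
$y_3(u)\in\cF_0(\cU_k)$ by \eqref{eq:state}. By Definition~\ref{def:chain}~(ii), this
space is orthogonal to $a_e$ and $b_e$ whenever $j(e)\ge2k+1$. Hence $\mathsf Ty_3$ and
$\mathsf Wy_3$ depend only on $u$ and $v_0,\dots,v_{2k}$, and they lie in
$\cF_0(\cU_k^+)$. The blocks of $p^f$ satisfy
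\[
 p_4=\tfrac13\mathsf Wy_3,\qquad p_3=\tfrac16(2I+\mathsf T)y_3,\qquad
 (2I-\mathsf C(u))p_2=p_3,
\]
and $p_1$ is determined by $p_2$ and $y_2$. The operator $\mathsf C(u)$ leaves
$\cF_0(\cU_k^+)$ invariant. Thus $p_2,p_3,p_4\in\cF_0(\cU_k^+)$, and $p^f$ does not
depend on the $v_j$ with $j>2k$. Since this holds for all $u\in\cU_k$, it also holds for
derivatives in directions $d\in\cU_k$. By \eqref{eq:state}, the second and third blocks
of an arbitrary sensitivity lie in $\cF_1(\cU_k)$, and its fourth block is zero. For
solves of type $\nu$ we conclude that
\begin{equation}\label{eq:container}
 \cV_k\subset\real^n\oplus\cF_{\nu-1}(\cU_k^+)\oplus\mathcal Y_k,\qquad
 \mathcal Y_k=\cF_{\nu-1}(\cU_k^+)\oplus\cF_0(\cU_k^+).
\end{equation}

Now let $y$ and $p$ belong to the larger space in \eqref{eq:container}. In
\eqref{eq:info}, the matrix $\Theta$ enters only $\widehat f$ and the last two blocks
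of the adjoint residual. These blocks equal $Y'-\frac\alpha3\Theta Y$ with
$Y'=(2p_3,p_4)-\frac{2\alpha}3Y\in\mathcal Y_k$. Since $\Theta^2=I$,
\[
 \big\|Y'-\tfrac\alpha3\Theta Y\big\|^2
 =\|Y'\|^2-\tfrac{2\alpha}3\,Y'^T\Theta Y+\tfrac{\alpha^2}9\|Y\|^2 .
\]
Hence \eqref{eq:info} depends on $\Theta$ only through its bilinear form on
$\mathcal Y_k$. Let $j(e)\ge2k+2$. By Definition~\ref{def:chain}~(ii),
$b_e\perp\cF_{\nu-1}(\cU_k^+)$, so the term $e$ does not contribute through the diagonal
blocks of $\Theta$. Both $a_e$ and $b_e$ are orthogonal to $\cF_0(\cU_k^+)$, so it does
not contribute through the off-diagonal blocks. This proves the claim about the
$k$th answer.

The algorithm stops after $k$ solves with $2k+2\le T$. We then choose the remaining
vectors $v_{2k+2},\dots,v_T$ orthogonal to $\cU_k$ and to the output. All choices are
possible because $n\ge(T+1)+2k+1$. The resulting problem is consistent with all the
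answers.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Suppose that the output $u$ in Lemma~\ref{lem:resist} is an $\eps$-KKT point. Then
$|\|u\|-1|\le2\eps$. Since $\nabla c(u)=u$ and $\nabla f$ has an absolute Lipschitz
constant, the tangential gradient of $f$ at $u/\|u\|$ has norm at most $C\eps$. By
\eqref{eq:fsphere} and Theorem~\ref{thm:sphere}, $M^{-3-\delta}\le C_2\eps$, where $C_2$
depends only on $\delta$. Choose the largest $M$ for which this inequality fails. Then
\[
 \mathcal K_\nu(\eps)>(T-2)/2\ge\eps^{-(6-\nu-\delta)/(3+\delta)}/C
\]
for small $\eps$. The exponent tends to $(6-\nu)/3$ as $\delta\to0$, which gives the
stated bounds. Finally, $n\le CM^5$ and $N\le Cn^J$.
\hfill$\Box$\medskip

The larger space in \eqref{eq:container} is a direct sum over the four blocks of the
state. The lower bounds therefore remain valid if each snapshot is split into these
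blocks, in the way velocity, pressure, and temperature are separated in \cite{GH}.

\section{Matching Upper Bounds}\label{sec:upper}
In this section, constants depend only on $\sigma$.

\subsection{Merit Function}
On $\cN=\{u:\|u\|<3,\ |c(u)|<\sigma\}$, we use Fletcher's function \cite{Fletcher}
\[
 \Phi=\kappa_1\big(f-\lambda c+\tfrac\rho2c^2\big),\qquad
 \lambda=\nabla c^T\nabla f/\|\nabla c\|^2 .
\]
Its gradient is
$\nabla\Phi=\kappa_1\big(\nabla f-\lambda\nabla c+c(\rho\nabla c-\nabla\lambda)\big)$,
and hence
$\nabla c^T\nabla\Phi=\kappa_1c\,(\rho\|\nabla c\|^2-\nabla c^T\nabla\lambda)$.
Choose $\rho$ so large that the last bracket is at least one on $\cN$, and that
$u\in\cN$ and $\Phi(u)\le\Phi(u_0)$ imply $|c(u)|\le\sigma/2$. A ball of fixed radius
around any such $u$ lies in $\cN$. Then choose $\kappa_1>0$ such that the derivatives
of $\Phi$ of orders one to four have norm at most one on $\cN$. We have
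$\Phi(u_0)-\inf_\cN\Phi\le C$.

The matrix $H=\nabla^2\Phi+\kappa_1c\nabla^2\lambda$ involves no third derivatives of
$f$ or $c$, and on $\cN$,
\begin{equation}\label{eq:fletcher}
 |c|+\|\nabla f-\lambda\nabla c\|+\|H-\nabla^2\Phi\|\le C_3\|\nabla\Phi\| .
\end{equation}
An evaluation of $\Phi$ or $\nabla\Phi$, or a product with $H$, costs $O(1)$ solves of
either type. One solve of type~2 determines all of $H$.

\subsection{Step Computation}
The step exploits the fact that a large third derivative produces descent when the
fourth derivative is bounded. For related uses of this fact, see \cite{guilty,Nesterov}.

\begin{lemma}\label{lem:step}
Let $\theta=\min\{10^{-4},1/(8C_3)\}$, let $h>0$ be sufficiently small, and let
$u\in\cN$ satisfy $\Phi(u)\le\Phi(u_0)$. With $O(\log(1/h))$ evaluations of $\Phi$ and
$\nabla\Phi$, and $O(h^{-1}\log^2(1/h))$ products with $H=H(u)$, one can find
$u^+\in\cN$ such that
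\[
 \Phi(u^+)\le\Phi(u)-\theta^2h^4/4\qquad\mbox{or}\qquad
 \|\nabla\Phi(u^+)\|\le2h^3 .
\]
\end{lemma}
\begin{proof}
All trial points below are within distance $h$ of $u$. We stop as soon as one of them
gives the required decrease. Let $g=\nabla\Phi(u)$. If $\|g\|\ge\theta h^2$, a step of
length $\theta h^2$ along $-g$ does so. Otherwise,
$\|H-\nabla^2\Phi(u)\|\le h^2/8$ by \eqref{eq:fletcher}. The matrix $S=H+2h^2I$ then
satisfies $S\succeq\nabla^2\Phi(u)$ and $\|S\|\le2$.

\emph{Negative curvature.}
Let $\cW$ be the span of the vectors to which $H$ has been applied so far. If a unit
vector $v\in\cW$ satisfies $v^THv\le-h^2$, then
\[
 \Phi(u+hv)+\Phi(u-hv)\le2\Phi(u)-\tfrac78h^4+\tfrac1{12}h^4,
\]
and one of these points gives the decrease. We may therefore assume that, at all times,
$\|s\|_S=(s^TSs)^{1/2}\ge h\|s\|$ for $s\in\cW$.

\emph{Third derivatives.}
Let $\Psi=D^3\Phi(u)$. For $s\in\cW$ with $\|s\|_S\le h^2$ and $|t|\le1$,
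\[
 \Phi(u+ts)-\Phi(u)\le t\,g^Ts+\tfrac16t^3\Psi[s,s,s]+h^4 .
\]
We try $t=\pm1$ and $t=\pm1/2$. If none of these gives the decrease, then
$|t\,g^Ts+t^3\Psi[s,s,s]/6|\le2h^4$ for $t=1$ and $t=1/2$, and thus
$|\Psi[s,s,s]|\le48h^4$. Given $s,s',s''\in\cW$, we scale each nonzero vector to
$S$-norm $h^2/3$ and apply this test to the four vectors $s\pm s'\pm s''$. By
polarization, sixteen evaluations either give the decrease or certify that
\begin{equation}\label{eq:cubic}
 |\Psi[s,s',s'']|\le216\,h^{-2}\|s\|_S\|s'\|_S\|s''\|_S .
\end{equation}
We run this test whenever \eqref{eq:cubic} is used below.

\emph{Chord iteration.}
Set $d_0=0$ and $g_j=\nabla\Phi(u+d_j)+2h^2d_j$. If $\|g_j\|\le h^3$, return $u+d_j$.
Otherwise, apply $i=O(h^{-1}\log(1/h))$ conjugate gradient steps, starting from zero,
to $Ss=-g_j$. Call the result $s_j$ and set $d_{j+1}=d_j+s_j$. Before doing so, we add
the Krylov space of order $i+1$ to $\cW$. It contains the residual, and the compression
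of $S$ to it has condition number at most $2/h^2$. The standard convergence bound and
Galerkin orthogonality give
\[
 \|Ss_j+g_j\|\le h^5,\qquad \|s_j\|_S^2=-g_j^Ts_j,\qquad
 \|g_j\|^2=-g_j^TSs_j\le\sqrt2\,\|g_j\|\,\|s_j\|_S .
\]
In particular, $\|s_j\|_S\ge h^3/2$.

If $\|s_0\|_S\ge\theta h^2$, let $s=\theta h^2s_0/\|s_0\|_S$. By \eqref{eq:cubic},
\[
 \Phi(u+s)-\Phi(u)\le\big(-\theta^2+\tfrac12\theta^2+36\theta^3
 +\tfrac1{24}\theta^4\big)h^4\le-\theta^2h^4/4 .
\]
Otherwise, we show by induction that $\|s_j\|_S\le2^{-j}\theta h^2$. If this holds up
to $j$, then $\|d_j\|_S$ and $\|d_{j+1}\|_S$ are at most $2\theta h^2$. By Taylor's
formula,
\[
 g_{j+1}=(g_j+Ss_j)+(\nabla^2\Phi(u)-H)s_j
 +\Psi\big[\tfrac12(d_j+d_{j+1}),s_j,\cdot\,\big]+e_j,\qquad
 \|e_j\|\le2\theta^2h^2\|s_j\| .
\]
Taking the inner product with $-s_{j+1}$ and using \eqref{eq:cubic} gives, for
$h\le1/8$,
\[
 \|s_{j+1}\|_S\le h^4+\big(\tfrac18+432\theta+2\theta^2\big)\|s_j\|_S
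 \le\tfrac12\|s_j\|_S .
\]
Since $\|s_j\|_S\ge h^3/2$, the iteration ends after $O(\log(1/h))$ steps. At the returned
point, $\|\nabla\Phi(u+d_j)\|\le h^3+4\theta h^3\le2h^3$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
Take $h=(\eps/C)^{1/3}$ with $C$ sufficiently large, and apply Lemma~\ref{lem:step}
repeatedly, starting from $u_0$. The first alternative occurs at most $O(h^{-4})$ times.
The second gives an $\eps$-KKT point by \eqref{eq:fletcher}. The total cost is
$O(h^{-4}\log(1/h))$ solves of type~2, or $O(h^{-5}\log^2(1/h))$ solves of type~1.
\hfill$\Box$

\section{Conclusions}
We have determined the worst-case exponents for deterministic ROM-based optimization of
well-conditioned quadratic systems with one equality constraint and arbitrary
dimensions. With the snapshots used in \cite{GH} and the information \eqref{eq:info},
no choice of merit function, accuracy rule, or subproblem solver can lower the exponent
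below $4/3$. Replacing the sensitivities by a fixed number of directional derivatives
raises it to $5/3$. Both exponents are attained by methods that use only local
derivatives. A guarantee with a smaller exponent must therefore use more than
stability, analyticity, and a bounded feasible set. Examples are a small number of
controls or decay of the Kolmogorov widths.

Several questions remain open. Our resisting oracle does not cover randomized
algorithms, or bases that also contain all $n$ adjoint sensitivities. We also do not
know whether the loss $\eps^{\delta}$ in Theorem~\ref{thm:lower} can be removed.

\begin{thebibliography}{99}\small

\bibitem{Ban}
S.~Banholzer, T.~Keil, L.~Mechelli, M.~Ohlberger, F.~Schindler, and S.~Volkwein.
An adaptive projected Newton non-conforming dual approach for trust-region reduced basis
approximation of PDE-constrained parameter optimization. arXiv:2012.11653, 2020.

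\bibitem{Bennett}
C.~H. Bennett. Time/space trade-offs for reversible computation.
{\em SIAM J. Comput.}, 18:766--776, 1989.

\bibitem{guilty}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'':
Dimension-free acceleration of gradient descent on non-convex functions.
In {\em Proc. 34th International Conference on Machine Learning}, 2017.

\bibitem{CDHS1}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary
points I. {\em Math. Program.}, 184:71--120, 2020.

\bibitem{CDHS2}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary
points II: First-order methods. {\em Math. Program.}, 185:315--355, 2021.

\bibitem{Fletcher}
R.~Fletcher. A class of methods for nonlinear programming with termination and
convergence properties. In J.~Abadie, editor, {\em Integer and Nonlinear Programming}.
North-Holland, 1970.

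\bibitem{GH}
D.~S. Grundvig and M.~Heinkenschloss. A generalized $\ell_1$-merit function SQP method
using function approximations with tunable accuracy. arXiv:2507.06199, 2025.

\bibitem{Halmos}
P.~R. Halmos. Normal dilations and extensions of operators.
{\em Summa Brasil. Math.}, 2:125--134, 1950.

\bibitem{Keil}
T.~Keil, L.~Mechelli, M.~Ohlberger, F.~Schindler, and S.~Volkwein. A non-conforming dual
approach for adaptive trust-region reduced basis approximation of PDE-constrained
optimization. arXiv:2006.09297, 2020.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin. {\em Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.

\bibitem{Nesterov}
Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization.
{\em J. Optim. Theory Appl.}, 191:1--30, 2021.

\bibitem{QGVW}
E.~Qian, M.~Grepl, K.~Veroy, and K.~Willcox. A certified trust region reduced basis
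approach to PDE-constrained optimization. {\em SIAM J. Sci. Comput.}, 39:S434--S460, 2017.

\bibitem{YM}
Y.~Yue and K.~Meerbergen. Accelerating optimization of parametric linear systems by model
order reduction. {\em SIAM J. Optim.}, 23:1344--1370, 2013.

\bibitem{ZF}
M.~J. Zahr and C.~Farhat. Progressive construction of a parametric reduced-order model for
PDE-constrained optimization. {\em Internat. J. Numer. Methods Engrg.}, 102:1111--1135,
2015.

\bibitem{Zhang}
H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower
bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization.
arXiv:2610.00245, 2026.

\bibitem{Zhou}
D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization.
Preprint, 2026.

\bibitem{barrier}
The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization
despite higher-order smoothness. arXiv:2612.32206, 2026.

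\end{thebibliography}
\end{document}
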